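# A Short Proof of the Value Function Bounds for Cache-Assisted Downlink Multicast with Finite File Lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we revisit the Markov decision process (MDP) by which Lv, Huang and Wang schedule file placement and delivery in a cell with wireless cache nodes. Their main analytical result places its value function between two linear functions of the cache state, and refines the upper bound by one step of value iteration. We derive all three bounds from an elementary estimate for a single request. The setting is theirs: the service regions are disjoint, the requests are independent and identically distributed with finite mean cost, and the receivers are ordered by channel quality. The numbers of cache nodes, segments and stages are arbitrary, and no high-SINR approximation is made. The proof uses a threshold rule for each missing segment and constructs no multi-stage policy. A separate example shows that the upper bound can fail if the receivers are not ordered.

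## I. Introduction

A base station (BS) that sends a file segment to a user can spend more power or more symbols so that some cache nodes decode it too. This raises the present cost, but it may spare later transmissions. The resulting MDP has exponentially many cache states, and Lv, Huang and Wang [1] replace its value function by a linear one. Their main guarantee for this replacement is the two-sided bound in [1, Lemma 6], together with its refinement in [1, Corollary 1]. In this paper, we give a simpler proof of both.

### A. Related Works

The two-sided bound first appeared in the conference paper [2], and [3] is an earlier extended version of that work. The justification in [2] is a brief verbal one. It observes that a multicast aimed at one cache node is also decoded by the nodes with better channels, but it does not track the evolution of the cache state. That observation is the physical idea behind our proof as well.

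The closest work is [1]. In its Appendix E, the upper bound is obtained for one segment by induction on the number of nodes lacking that segment. Each induction step merges two optimal multi-stage policies, using the more expensive of their transmissions for a user outside all service regions. The cost comparison for the merged policy and the extension to several segments are left to the reader. The refined bound has a separate proof sketch in Appendix F. It relies on the first bound and on a second policy, which adds up power and symbol increments over the nodes. The later paper [4] treats limited cache space, with different value functions and a different approximation.

Bounding a value function through a one-step Bellman inequality is a standard technique [5], [6]. It is applied to additively separable approximations in [7], and bounds on a composite MDP in terms of its components appear in [8]. We claim no novelty for the technique. Our contribution is to identify a one-step inequality that gives exactly the bounds of [1].

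### B. Our Contributions

We work with disjoint service regions, i.i.d. requests of finite mean cost, and ordered receivers, as in [1].

- We prove the refined bound first, by a threshold rule applied to one request (Lemma 1). The original upper bound then follows by monotonicity (Theorem 1). This removes the merging of policies, the induction over nodes, the extension across segments and the second policy of [1].
- The bound on the approximation error and the lower bound on the average cost under Poisson requests follow in a few lines (Corollary 1).
- We show that the ordering of the receivers cannot be omitted (Lemma 2). This example is not used in the proof of the bounds.

No result of [1] is used. The only background is the Bellman recursion for a finite horizon, stated in (3).

## II. System Model

In this section, we recall the model of [1]. The bounds concern one file at a time, so the file index is dropped.

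### A. Network Model

The file has segments $s=1,\dots,N_f$, each of $R$ bits. The cell is partitioned into regions $\mathcal C_0,\mathcal C_1,\dots,\mathcal C_{N_C}$. Cache node $i\ge1$ serves $\mathcal C_i$, and no node serves $\mathcal C_0$. Stored segments are never discarded.

A *request* consists of the user's location $\mathbf l$ and the large-scale fading of all links for all segments. Requests are i.i.d. and independent of their arrival times. The BS sees each request before acting on it.

### B. Downlink Physical Layer Model

Let receiver $0$ be the user and receiver $i\ge1$ be cache node $i$. At power $P$, receiver $j$ obtains segment $s$ at the ergodic rate

$$
\phi_{j,s}(P)=\mathbb E_{\mathbf h_{j,s},I_j}\left[\alpha\log_2\left(1+\frac{\|\mathbf h_{j,s}\|^2P}{N_T(\sigma_z^2+I_j)}\right)\right]. \tag{1}
$$

Here $\alpha$ is the rate of the space-time code, $\sigma_z^2$ is the noise power and $I_j$ is the interference power. The $N_T$ entries of $\mathbf h_{j,s}$ are i.i.d. centered complex Gaussians, whose variance is the large-scale gain of the link.

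A multicast of $N$ symbols at power $P$ costs $g(P,N)=(P+w)N$, where $w>0$. As in [1], $N$ is treated as a real number. Under the peak power $P_B$, the multicasts of segment $s$ that receiver $j$ can decode form the set

$$
X_{j,s}=\{(P,N):\ 0<P\le P_B,\ N\phi_{j,s}(P)\ge R\}.
$$

The cost $g$ attains its minimum on this set, because $R(P+w)/\phi_{j,s}(P)$ is continuous and diverges as $P\to0$.

**Assumption 1 (Ordered Receivers).** *For each request and each segment $s$, the sets $X_{0,s},\dots,X_{N_C,s}$ are totally ordered by inclusion.*

**Remark 1 (Channel Ordering).** This property is used in [1, Section IV-A and Algorithm 1], where a larger large-scale gain is taken to imply a larger throughput. It holds when each $I_j$ is a fixed number, possibly different for each receiver. It also holds when the $I_j$ have a common distribution and are independent of the fading.

## III. Finite-Horizon MDP Formulation

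In this section, we define the value function and the three functions to be compared with it.

### A. Dynamic Programming Problem

**Definition 1 (Cache State).** A *hole* is a pair $a=(i,s)$ such that node $i$ lacks segment $s$. The cache state $A$ is the set of holes.

**Definition 2 (Reactive Multicast Action).** In state $A$, the BS sends exactly the segments in

$$
J(A)=\begin{cases}\{1,\dots,N_f\},&\mathbf l\in\mathcal C_0,\\ \{s:(i,s)\in A\},&\mathbf l\in\mathcal C_i,\ i\ge1.\end{cases}
$$

An action $u$ chooses a multicast $u_s\in X_{0,s}$ for each $s\in J(A)$, at total cost $g(u)=\sum_{s\in J(A)}g(u_s)$. It *reaches* the hole $(i,s)$ if $s\in J(A)$ and $u_s\in X_{i,s}$. The next state $A_u$ is $A$ without the holes reached.

One may also let the BS fill only some of the holes reached, as in [1, Definition 2]. All proofs below apply unchanged to that variant.

For a function $F$ of the cache state, define the Bellman operator

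$$
(\mathcal TF)(A)=\mathbb E\,\min_u\,\{g(u)+F(A_u)\}, \tag{2}
$$

where the expectation is over one request. Clearly, $F\le G$ implies $\mathcal TF\le\mathcal TG$, and $\mathcal T(F+\kappa)=\mathcal TF+\kappa$ for a constant $\kappa$. The minimum average cost $V_k$ of serving $k$ requests is given by the Bellman recursion [5]

$$
V_0=0,\qquad V_k=\mathcal TV_{k-1}. \tag{3}
$$

We take $V_1$ to be finite, so that the differences below are defined.

### B. Approximation of Value Function

Let $d_{k,a}=V_k(\{a\})-V_k(\emptyset)$. The linear approximation, the refined upper bound and the lower bound of [1] are, respectively,

$$
\widehat V_k(A)=V_k(\emptyset)+\sum_{a\in A}d_{k,a},\qquad
\overline V_k=\mathcal T\widehat V_{k-1},\qquad
\underline V_k(A)=V_k(\emptyset)+\sum_{a\in A}d_{1,a}.
$$

In the notation of [1], $k=N_R-n+1$ and $V_k=\widetilde V_k$. The states $\emptyset$ and $\{(i,s)\}$ are $\widetilde S_f^*$ and $\widetilde S_f^{i,s}$.

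## IV. Bounds on Approximated Value Function

In this section, we split the cost of a request into a delivery cost and a placement surcharge, and then state the bounds.

### A. Cost of One Request

The least cost of delivering segment $s$ to the user is $c_s=\min_{X_{0,s}}g$. For $a=(i,s)$, put

$$
b=\mathbb E\Big[\mathbf 1(\mathbf l\in\mathcal C_0)\sum_sc_s\Big],\qquad r_a=\mathbb E\big[\mathbf 1(\mathbf l\in\mathcal C_i)\,c_s\big].
$$

Since the regions partition the cell,

$$
V_1(A)=\mathbb E\sum_{s\in J(A)}c_s=b+\sum_{a\in A}r_a. \tag{4}
$$

The *surcharge* $t_a\ge0$ is the extra cost of reaching $a=(i,s)$ when it is the only hole:

$$
t_a=\begin{cases}\min_{X_{0,s}\cap X_{i,s}}g-c_s,&\mathbf l\in\mathcal C_0\cup\mathcal C_i,\\ +\infty,&\text{otherwise.}\end{cases}
$$

Suppose that leaving hole $a$ open is charged a penalty $d_a$. The BS can then aim at the holes with $t_a\le d_a$. One multicast serves all such holes of a segment, so at most one of their surcharges is paid. This gives the following estimate.

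**Lemma 1 (One-Request Inequality).** *Let Assumption 1 hold, and let $F(A)=\kappa+\sum_{a\in A}d_a$ with constants $\kappa\in\mathbb R$ and $0\le d_a<\infty$. Then*

$$
(\mathcal TF)(A)\le\kappa+b+\sum_{a\in A}\big(r_a+\mathbb E\min\{t_a,d_a\}\big), \tag{5}
$$

*with equality when $|A|\le1$.*

*Proof:* See Appendix A.

### B. Bounds for an Arbitrary Number of Stages

The next theorem contains [1, Lemma 6] and [1, Corollary 1].

**Theorem 1 (Bounds of Value Functions).** *In the model of Sections II and III, under Assumption 1, for every $k\ge1$ and every cache state $A$,*

$$
\underline V_k(A)\le V_k(A)\le\overline V_k(A)\le\widehat V_k(A). \tag{6}
$$

*Moreover, $V_k(\emptyset)=kb$, and*

$$
d_{0,a}=0,\qquad d_{k,a}=r_a+\mathbb E\min\{t_a,d_{k-1,a}\}. \tag{7}
$$

*Proof:* See Appendix B.

The recursion (7) is a compact form of the case-by-case evaluation in [1, Lemma 4].

Now let requests arrive as a Poisson process of intensity $\lambda$. Write $W(A,\tau)$ for the minimum average cost from cache state $A$ with remaining lifetime $\tau$. The average is over all future requests, including the first.

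**Corollary 1 (Approximation Error and Cost-to-Go).** *Under the hypotheses of Theorem 1,*

$$
0\le\widehat V_k(A)-V_k(A)\le\sum_{a\in A}(d_{k,a}-d_{1,a}), \tag{8}
$$

$$
W(A,\tau)\ge\lambda\tau b+(1-e^{-\lambda\tau})\sum_{a\in A}r_a=\sum_{k\ge1}\frac{(\lambda\tau)^k}{k!}e^{-\lambda\tau}\,\underline V_k(A). \tag{9}
$$

*Proof:* See Appendix C.

**Remark 2 (Form of the Poisson Bound).** Inequality (9) is [1, Lemma 7] with two conventions made explicit. First, $W$ is averaged over the first request, as in [1, Lemma 2], from which that bound is derived. We make no claim conditional on the first user's location and channel. Second, the sum starts at $k=1$, since a lifetime without requests costs nothing.

### C. Role of the Channel Ordering

Theorem 1 does not extend to arbitrary interference distributions in (1).

**Lemma 2 (Unordered Receivers).** *If Assumption 1 is dropped, there is an instance with one segment, two cache nodes and receiver-dependent random interference in which $V_2(A)>\widehat V_2(A)$ for some $A$.*

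*Proof:* See Appendix D.

## V. Conclusion

We have given a short proof of the value function bounds of Lv, Huang and Wang, in their setting of disjoint service regions, i.i.d. requests and ordered receivers. The lower bound counts only unavoidable delivery costs. Both upper bounds come from charging each hole its own surcharge, although a multicast pays at most one. Without the ordering of the receivers, the linear approximation need not be an upper bound.

## Appendix A: Proof of Lemma 1

Fix a request, and let $D=\{a\in A:t_a\le d_a\}$. If $(i,s)\in D$, its surcharge is finite, so $\mathbf l\in\mathcal C_0\cup\mathcal C_i$ and hence $s\in J(A)$.

For each $s\in J(A)$, consider $X_{0,s}$ together with the sets $X_{0,s}\cap X_{i,s}$ for $(i,s)\in D$. By Assumption 1, one of these sets is contained in all the others. Let $u_s$ be a cheapest point of it. Its cost is either $c_s$, or $c_s+t_{(i,s)}$ for a single $(i,s)\in D$.

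The action $u$ reaches every hole in $D$, so $A_u\subseteq A\setminus D$. Since all $t_a$ and $d_a$ are nonnegative,

$$
\begin{aligned}
g(u)+F(A_u)&\le\sum_{s\in J(A)}c_s+\sum_{a\in D}t_a+\kappa+\sum_{a\in A\setminus D}d_a\\
&=\kappa+\sum_{s\in J(A)}c_s+\sum_{a\in A}\min\{t_a,d_a\}.
\end{aligned}\tag{10}
$$

Taking expectations and using (4) gives (5).

If $|A|\le1$, no action does better than the last line of (10). Indeed, every action incurs at least $\kappa+\sum_{s\in J(A)}c_s$. When $A=\{a\}$, it incurs in addition at least $t_a$ if it fills $a$, and $d_a$ if it does not. ∎

## Appendix B: Proof of Theorem 1

*1) Lower bound.* The state $\emptyset$ is absorbing, so (4) gives $V_k(\emptyset)=kb$ and $d_{1,a}=r_a$. Suppose that $V_{k-1}\ge(k-1)b$ in every state, which is true for $k=1$. Then

$$
V_k=\mathcal TV_{k-1}\ge(k-1)b+V_1=\underline V_k\ge kb.
$$

By induction, the lower bound holds for all $k\ge1$. In particular, $d_{k,a}\ge0$.

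*2) Upper bounds.* Apply Lemma 1 to $F=\widehat V_{k-1}$, for which $\kappa=(k-1)b$. This function agrees with $V_{k-1}$ on $\emptyset$ and $\{a\}$, the only possible successors of $\{a\}$. Hence $(\mathcal T\widehat V_{k-1})(\{a\})=V_k(\{a\})$, and the equality case of (5) gives (7).

By (7), the right side of (5) is $\widehat V_k(A)$ for every $A$. Thus $\mathcal T\widehat V_{k-1}\le\widehat V_k$. Starting from $V_0=\widehat V_0=0$, induction gives

$$
V_k=\mathcal TV_{k-1}\le\mathcal T\widehat V_{k-1}=\overline V_k\le\widehat V_k. \qquad∎
$$

## Appendix C: Proof of Corollary 1

Inequality (8) follows from (6), because its right side is $\widehat V_k(A)-\underline V_k(A)$.

For (9), fix any policy and condition on the arrival times. Each request is independent of the cache state that it finds. By (4), the first request costs at least $b+\sum_{a\in A}r_a$ on average, and each later one costs at least $b$. If there are $k\ge1$ arrivals, the total average cost is therefore at least $\underline V_k(A)$. Averaging over the Poisson number of arrivals gives (9). ∎

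## Appendix D: Proof of Lemma 2

In the example, one node is reached cheaply by raising the power slightly and the other by lowering it slightly. Reaching both costs more than the two surcharges together.

*1) Channels.* Take one segment, $w=1$, $P_B=2$, no shadowing, and three equally likely regions $\mathcal C_0,\mathcal C_1,\mathcal C_2$. Let

$$
\psi(x)=\mathbb E[\alpha\log_2(1+xH)],\qquad H=\|\mathbf h\|^2/\mathbb E\|\mathbf h\|^2.
$$

This function is smooth, increasing and concave. Its elasticity $x\psi'(x)/\psi(x)$ tends to $1$ as $x\to0$ and to $0$ as $x\to\infty$. Choose $x_0,x_1,x_2$ at which the elasticities are $e_0=1/2$, $e_1=3/4$ and $e_2=1/4$. Then choose $q_j\in(0,1]$ such that $q_j\psi(x_j)$ does not depend on $j$.

A link with mean gain-to-noise ratio $x$, which has $I=0$ with probability $q$ and $I=\infty$ otherwise, has rate $q\psi(xP)$. For small $\varepsilon>0$, give the users in $\mathcal C_0$ and the two nodes the rates

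$$
\phi_0(P)=q_0\psi(x_0P),\qquad \phi_i(P)=q_i\psi\big((1-\varepsilon)x_iP\big),\quad i=1,2.
$$

At power $P$, the least cost of reaching receiver $j$ is $f_j(P)=R(P+1)/\phi_j(P)$. For several receivers it is the largest of their $f_j(P)$. Choose $R$ so that $f_0(1)=1$.

Give the users in $\mathcal C_1\cup\mathcal C_2$ a fixed interference-free link, so strong that their delivery cost $c'$ satisfies $2c'<\min_P f_i(P)$ for $i=1,2$ at $\varepsilon=0$. The same inequality then holds for $\varepsilon>0$. Both holes have $r_a=r:=c'/3$.

*2) Surcharges for a user in $\mathcal C_0$.* If $\phi_j$ has elasticity $e$ at $P=1$, concavity gives $\phi_j(P)\le\phi_j(1)\,(1+e(P-1))$. Hence

$$
f_j(P)\ge f_j(1)\quad\text{whenever}\quad(e-\tfrac12)(P-1)\le0. \tag{11}
$$

In particular, the user's delivery cost is $\min f_0=1$. Taylor expansion gives $f_0(1+\delta)=1+O(\delta^2)$ and

$$
f_i(1+\delta)=1+e_i\varepsilon+(\tfrac12-e_i)\delta+O(\varepsilon^2+\delta^2),\qquad i=1,2.
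$$

Taking $\delta=3\varepsilon$ for node 1 and $\delta=-\varepsilon$ for node 2 shows that $t_1,t_2=O(\varepsilon^2)$.

For small $\varepsilon$, (11) applies to node 1 when $P\le1$ and to node 2 when $P\ge1$. Reaching both nodes therefore requires an extra cost of at least $\min\{f_1(1),f_2(1)\}-1\ge\varepsilon/5$.

*3) Comparison.* Let $A$ consist of both holes, with two requests remaining. By (4), each hole left open after the first request adds $r$ to the average cost of the second.

If the first user is in $\mathcal C_1\cup\mathcal C_2$, reaching any node has an extra cost above $c'>2r$. No hole is then filled, either in state $A$ or in a one-hole state, so these requests contribute equally to $V_2(A)$ and $\widehat V_2(A)$.

If the first user is in $\mathcal C_0$, every action in state $A$ either reaches both nodes or leaves a hole open. The excess over the state $\emptyset$ is then at least $\min\{\varepsilon/5,r\}$, whereas the two one-hole excesses total at most $t_1+t_2$. Consequently,

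$$
V_2(A)-\widehat V_2(A)\ge\tfrac13\big(\min\{\varepsilon/5,r\}-t_1-t_2\big)>0
$$

for small $\varepsilon$.

Finally, replace $I=\infty$ by a large finite value. This changes each rate by a factor that tends to $1$ uniformly on $(0,2]$ as that value grows. The strict inequality therefore also holds with finite interference. ∎
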